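# Meta-Analysis with Untrusted Learners

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conformal meta-analysis [Kaul and Gordon, 2024] predicts the true effect of a new treatment from $n$ trials, each observed with Gaussian noise of known variance. It never splits the trials, and it corrects for noise using formulas specific to linear smoothers. We determine how much noise can be corrected when coverage must hold for every learning algorithm. Suppose each trial has variance $\sigma^2$, and the learner is in fact perfect. A procedure may fit the learner on $q$ versions of the data, each withholding at most $k$ trials' worth of participants, and may add any hypothetical new trial to each version. We prove that the smallest achievable expected width is of order

$$\sigma\left(\frac{1}{\sqrt{\log n+k\log q}}+\frac{1}{n^{1/4}}\right).$$

Thus, any method built on full conformal prediction or the jackknife+ needs $\exp(\Omega(1/\varepsilon^2))$ trials to reach width $\varepsilon\sigma$, whereas $O(1/\varepsilon^4)$ trials suffice once about $\sqrt n/\log q$ are withheld. For full conformal prediction, we also find the exact leading constant. The lower bound comes from a learner which picks its prior mean from a finite list by penalized least squares. With constant probability, all of its refits pick the same prior, and nothing in the data reveals that this prior is overfit.

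# 1 Introduction

A systematic review should tell its reader what effect to expect from a treatment. Its evidence is a modest number of randomized trials. Trial $i$ has features $X_i$ and a true effect $U_i$, and it reports a noisy effect $Y_i\sim N(U_i,V_i)$ along with the variance $V_i$. Given the features $x$ of a new treatment, the goal is an interval containing its true effect $u$.

Kaul and Gordon [2024] showed how untrusted data can contribute to this task. They encode the untrusted data as a prior, update it on the trials by kernel ridge regression (KRR), and calibrate the result by conformal prediction. Ideally, a prior which explains all the heterogeneity would lead to very narrow intervals. The obstacle is noise. Even a perfect predictor has residuals as large as the standard error of a trial, so the meta-analysis must certify that those residuals are only noise.

## 1.1 Conformal Prediction Without Splitting

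Without noise, full conformal prediction [Vovk et al., 2005] has three attractive properties. It works with any symmetric learner. It lets the learner train on every trial. If the learner is perfect, its interval has zero width. The jackknife+ [Barber et al., 2021] behaves similarly, withholding one trial at a time.

The second property is why Kaul and Gordon choose full conformal prediction. To handle noise, they first predict the observed effect of a new trial, and then "shave" that interval. Their analysis needs a linear smoother which is *idiocentric*: as the new trial's effect tends to $\pm\infty$, its own residual changes faster than any other. They expect similar interval growth from most well-behaved learners, and they observe that their intervals are unnecessarily loose. This raises the question of whether a better noise correction could approximately recover all three properties.

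## 1.2 Our Contributions

We show that it cannot, except with exponentially many trials.

The main result (Theorem 1) is a finite-sample lower bound. It applies to any calculation based on the trials, the fits used by full conformal prediction, and any planned collection of leave-$k$-out refits. It holds even when the learner actually supplied is KRR with a perfect prior. Coverage is required only for KRR whose prior mean is selected from a finite list using the trials, and these learners are idiocentric. So idiocentricity, by itself, does not permit efficient noise correction.

It may be surprising that leave-one-out residuals do not help, since each prediction is independent of the noise it is compared against. The proof combines two observations. First, a draw from a Bayesian posterior fits the data exactly as well as the truth does, in distribution. Second, posterior draws can be coupled so that, with constant probability, all the refits return the same draw. On that event, an overfit learner looks like a perfect learner which never consulted the trials.

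We then prove the bound is tight. When nothing is withheld, a randomized form of shaving is optimal, including its leading constant (Theorem 2). At 95% coverage, the optimal width is asymptotically about $3.80\,\sigma/\sqrt{\log n}$. For comparison, the width of Kaul and Gordon's recommended algorithm can remain at least $3.9\,\sigma$ in the limit (Section 2.3). Finally, we determine the optimal width, up to constants, jointly in the number of trials, the amount withheld, and the number of refits (Theorem 3).

# 2 Preliminaries

We study the following task from Kaul and Gordon [2024], with the learner left unspecified.

**Predicting Effects.** *Let $(X_i,U_i,V_i)$, for $i=1,\ldots,n$, and $(x,u,v)$ be exchangeable, with positive variances. Given these, let $Y_i=U_i+\mathcal E_i$, where the $\mathcal E_i\sim N(0,V_i)$ are independent. From the data $D=\{(X_i,Y_i,V_i)\}_{i\le n}$, the features $x$, and a learner, produce an interval $C(x)$ such that $\mathbb P(u\in C(x))\ge1-\alpha$.*

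For concreteness, features are real numbers. We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail, and $\zeta$ for an independent standard normal variable. Learners and procedures are assumed measurable.

## 2.1 Learners and Wrappers

A *learner* $\mathcal A$ maps a finite multiset of triples (features, observed effect, variance) to a function from features to predicted effects. Learners are therefore deterministic and symmetric.

A trial can be withheld wholly or partly. For $t\in[0,1]^n$, form a dataset by dropping trial $i$ if $t_i=1$, and otherwise replacing it with

$$\left(X_i,\;\; Y_i+\sqrt{\frac{t_iV_i}{1-t_i}}\,Z_i,\;\; \frac{V_i}{1-t_i}\right),\tag{1}$$

where the $Z_i$ are fresh standard normals. This simulates a trial which is missing a fraction $t_i$ of its participants. We say that $\sum_i t_i$ trials are withheld.

**Definition 1** (Wrappers). *A $(k,q)$-wrapper chooses $t^1,\ldots,t^q$, each withholding at most $k$ trials. This plan may be random and may depend on the features and variances, but not on $Y$. The wrapper forms datasets $D^1,\ldots,D^q$ by (1). It then receives the functions*

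$$\mathcal A(D^j)\quad\text{and}\quad\mathcal A(D^j\cup\{(x,y,v)\})\qquad\text{for all } j\le q,\ y\in\mathbb R,\ v>0.$$

*Its interval may depend arbitrarily on these functions, $D$, $x$, and all of its own randomness. It is* valid *if it solves Predicting Effects for every learner and every distribution.*

There is no limit on computation. Full conformal prediction uses the access of a $(0,1)$-wrapper, and its leave-one-out variant uses $(1,n+1)$. The jackknife+ uses $(1,n)$. Cross-validation with $K$ folds uses $(\lceil n/K\rceil,K)$. Split conformal prediction with $k$ calibration trials uses $(k,1)$.

## 2.2 Width Under a Perfect Prior

A prior mean $\mu$ is *perfect* if the trials are iid with $U_i=\mu(X_i)$ and $V_i=\sigma^2$. The *perfect learner* returns this $\mu$ on every input. Define

$$W(n,k,q)=\inf_{\text{valid }(k,q)\text{-wrappers}}\ \sup\ \mathbb E\,\mathrm{width}(C(x)),$$

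where the supremum is over $\mu$ and the feature distribution, with $\mu$ perfect and the wrapper given the perfect learner. There is no unexplained heterogeneity and no learning error, so $W$ measures only the cost of certification.

One lower bound follows from the classical testing argument for confidence balls [Li, 1989].

**Proposition 1** (Testing Bound). *If $\alpha\le0.1$, then $W(n,k,q)\ge\frac12\sigma n^{-1/4}$.*

*Proof.* Take $\sigma=1$, $\mu=0$ and $w=n^{-1/4}/2$. Keep the learner, but let the effects be independent uniform draws from $\{\pm w\}$, independent of the features. The chi-square divergence between the two laws of $Y$ is $\cosh(w^2)^n-1\le e^{1/32}-1$, so their total variation distance is below $0.1$. Suppose the width were below $2w$ with probability $1/2$ or more under the perfect prior. It would then be below $2w$ with probability at least $0.4$ under the alternative. Such an interval omits $w$ or $-w$, so the miscoverage would be at least $0.2$. □

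## 2.3 The Existing Algorithm

Take continuously distributed features and the kernel $\mathbf 1(x=x')$. Run at internal level $\alpha_0$ with noise-correction parameter $\eta$, Algorithm 5 of Kaul and Gordon [2024] returns an interval centered at $\mu(x)$. Its half-width is the $\lceil(1-\alpha_0)(n+1)\rceil$-th smallest value of

$$\sqrt{\big((Y_i-\mu(X_i))^2-\eta V_i\big)_+}.$$

Under a perfect prior, with $\alpha_0$ and $\eta$ fixed, this converges to $\sigma h$, where $\mathbb P(\zeta^2>\eta+h^2)=\alpha_0$. Their Theorem 4 gives coverage $1-\alpha$ only if $\alpha_0\le\alpha\,\mathbb P(\zeta^2>\eta)$. The $\chi^2_1$ tail is log-convex, so $\alpha_0\ge\mathbb P(\zeta^2>\eta)\,\mathbb P(\zeta^2>h^2)$. Hence $\mathbb P(|\zeta|>h)\le\alpha$. The limiting interval is at least as wide as a single trial's confidence interval.

We will not use their Theorem 4, whose constant (in the arXiv version) is too optimistic. Let $\mu=0$ and $U_i\sim\mathrm{Bernoulli}(p)$ with $p<2\alpha_0<1$. For small $\sigma$, we have $\mathbb P(|Y_i|\ge1)<\alpha_0$. The interval then omits $1$ with probability tending to one, so its miscoverage is asymptotically at least $p$. For small $\eta$, this can exceed their stated bound, which tends to $\alpha_0/(1-\alpha_0)$. Guille-Escuret and Ndiaye [2024] also discuss such near misses.

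# 3 Related Work

**Conformal prediction with label noise**. Einbinder et al. [2024] give conditions under which noisy calibration data yield coverage of clean labels. Cohen et al. [2025] estimate the clean threshold by deconvolution. The closest recent method is LatentCP [Zheng et al., 2026]. It converts a conformal set for an observation into a set for a latent variable, using the randomized Markov inequality of Ramdas and Manole [2026]. Section 5.1 uses their conversion. They optimize the score within that construction, whereas our lower bounds apply to all wrappers. We know of no earlier lower bound on $W$ beyond Proposition 1.

**Limits of black-box inference**. Kim and Barber [2023] and Luo and Barber [2024] prove that an algorithm's stability and risk are hard to test by running it. Nachum et al. [2026] study minimax limits of risk estimation by cross-validation. These results do not bound the width of prediction intervals. Indeed, without noise, conformal prediction attains zero width for a perfect learner without testing its stability or risk.

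**Certifying error under Gaussian noise**. Confidence balls reach the $n^{-1/4}$ rate by splitting the sample [Robins and van der Vaart, 2006]. Other error bounds rely on regularity of the estimator [Bellec and Zhang, 2021, Wainwright, 2025]. The perturbation (1) is known as data fission [Leiner et al., 2025], and it underlies the coupled bootstrap [Oliveira et al., 2021]. Our question is how much must be split off when regularity is unavailable.

**Robust confidence intervals**. Luo and Gao [2024] obtain a $1/\sqrt{\log n}$ rate for a Gaussian mean under an unknown amount of contamination. Section 5.2 borrows their idea of hiding a shifted Gaussian beneath an unshifted one, up to the range of the sample. Our trials are uncontaminated, and the learner plays the role of the contaminating adversary. That construction is exposed by leave-one-out refits, which is why Section 4 needs a different one.

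**Correlated sampling**. Shared randomness can make samples from similar distributions coincide [Broder, 1997, Kleinberg and Tardos, 2002]. We use the version based on exponential clocks, also called perturb-and-MAP [Papandreou and Yuille, 2011]. Lemma 1 is a variant of known matching bounds [Angel and Spinka, 2019, Li and Anantharam, 2021]. Bun et al. [2023] use correlated sampling to turn private algorithms into replicable ones. Here, it is used to conceal overfitting.

# 4 Refits That Agree but Overfit

Let $(\mathcal A_\mu)$ be any family of learners indexed by prior means. Two examples are KRR with prior mean $\mu$, and the learner which always returns $\mu$. A *selecting learner* has the form $D\mapsto\mathcal A_{\hat\mu(D)}(D)$, where $\hat\mu$ is a symmetric rule taking finitely many values. This section proves the following bound.

**Theorem 1** (The Price of Not Splitting). *Let $\alpha\le0.1$. Suppose a $(k,q)$-wrapper has coverage at least $1-\alpha$ for all iid trials and all selecting learners. Then there is a distribution with a perfect prior $\mu$ on which the wrapper, given $\mathcal A_\mu$, satisfies*

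$$\mathbb P\left(\mathrm{width}(C(x))\ge\frac{\sigma}{4\big(1+\sqrt{2\log(20n)}+5\sqrt{k\log(2q)}\big)}\right)\ge\frac12.$$

*If every $\mathcal A_\mu$ is idiocentric, then coverage is needed only for idiocentric selecting learners.*

The theorem also constrains procedures which look at $Y$, or at earlier fits, before deciding which $k\ge1$ whole trials to drop. Such a procedure can be simulated by planning all subsets of size at most $k$. There are at most $(n+1)^k$ of them, so its width is $\Omega(\sigma/(k\sqrt{\log n}))$.

## 4.1 A Learner Which Picks Its Prior

By a change of units, take $\sigma=1$. Set

$$N=20n,\qquad B=1+\sqrt{2\log(20n)},\qquad w=\frac{1}{8\big(B+5\sqrt{k\log(2q)}\big)}.$$

The width in Theorem 1 is $2w$. Features are uniform on $\{1,\ldots,N\}$, and all variances are one. The list $\mathcal F$ of candidate priors contains every function from $\{1,\ldots,N\}$ to $\{\pm w\}$, extended by zero elsewhere.

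Let $\psi$ clip its argument to $[-B,B]$. Given positive numbers $T=(T_g)_{g\in\mathcal F}$, define

$$L_D(g)=\exp\sum_{(x',y',v')\in D}g(x')\,\psi(y'/v'),\qquad\qquad \hat\mu_T(D)=\arg\min_{g\in\mathcal F}\frac{T_g}{L_D(g)},\tag{2}$$

with ties broken in a fixed order. Absent clipping, this is inverse-variance weighted least squares with a penalty: it minimizes $\sum(y'-g(x'))^2/(2v')+\log T_g$.

Once a hypothetical effect $y$ exceeds $Bv$, or falls below $-Bv$, the selection stops changing. The residuals are then those of a fixed $\mathcal A_g$. So the selecting learner is idiocentric whenever every $\mathcal A_g$ is.

Now draw the true effect function $f$ uniformly from $\mathcal F$, so that $U_i=f(X_i)$ and $u=f(x)$. Let $O$ be everything the wrapper sees apart from the fits: $D$, $x$, its randomness, and the datasets $D^j$. The posterior distribution of $f$ given $O$ is

$$p(g)\propto\exp\sum_i g(X_i)Y_i.$$

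If $\max_i|Y_i|\le B$, then $p\propto L_D$. Finally, draw the $T_g$ as independent standard exponentials, independent of $(f,O)$. Each value of $T$ specifies a deterministic learner.

## 4.2 Why the Refits Agree

Refitting tilts the weights in (2). The first lemma bounds the chance that one candidate wins under all tilts of a given size.

**Lemma 1** (One Winner). *Let $p$ be a positive probability vector on $\mathcal F$, let $H:\mathcal F\to[0,\infty)$, and fix $g\in\mathcal F$. With probability at least*

$$\frac{p(g)e^{-H(g)}}{\sum_{g'}p(g')e^{H(g')}}$$

*over $T$, the candidate $g$ uniquely minimizes $T_{g'}/(p(g')e^{h(g')})$ simultaneously for all functions $h$ with $|h|\le H$.*

*Proof.* It suffices that

$$\frac{T_g}{p(g)e^{-H(g)}}<\min_{g'\ne g}\frac{T_{g'}}{p(g')e^{H(g')}}.$$

The two sides are independent exponentials, with rates $p(g)e^{-H(g)}$ and $\sum_{g'\ne g}p(g')e^{H(g')}$. The probability of the inequality is the first rate divided by the sum of the rates. That sum is at most $\sum_{g'}p(g')e^{H(g')}$. □

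The next lemma shows that the tilts available to a wrapper are small for a typical candidate.

**Lemma 2** (Small Tilts). *There is a function $H\ge0$, determined by $O$, with two properties.*

*(a) For every dataset $D'$ available to the wrapper in Definition 1, $L_{D'}\propto L_D\,e^{h}$ for some $h$ with $|h|\le H$.*

*(b) $\log\mathbb E\,e^{H(f)}\le1/8$.*

*Proof.* By (1), the ratio of effect to variance for trial $i$ in $D^j$ is

$$K_i^j=(1-t_i^j)Y_i+\sqrt{t_i^j(1-t_i^j)}\,Z_i^j.$$

This vanishes when $t_i^j=1$, so it also describes dropped trials. Let $\beta_i^j$ be the mean of $\psi(Y_i)-\psi(K_i^j)$, given the plan, when $U_i=w$. It is a deterministic function of $t_i^j$. Define

$$S_j(g)=\sum_i\left(\frac{g(X_i)}{w}\big(\psi(Y_i)-\psi(K_i^j)\big)-\beta_i^j\right),\qquad H(g)=wB+w\max_j|S_j(g)|.$$

Up to a term which does not depend on $g$, we have $\log L_{D^j}(g)-\log L_D(g)=-wS_j(g)$. A hypothetical trial contributes $g(x)\psi(y/v)$, which is at most $wB$ in absolute value. This proves (a).

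For (b), condition on $f$, the features, and the plan. The summands of $S_j(f)$ are independent. They are centered for either sign of $U_i$, because $\psi$ is odd. Write one summand as $\xi-\mathbb E\xi$, and let $t=t_i^j$. Since $\psi$ is 1-Lipschitz, $|\xi|\le|Y_i-K_i^j|$, where $Y_i-K_i^j\sim N(\pm tw,t)$. With $\xi'$ an independent copy of $\xi$, and any real $\lambda$:

$$\begin{aligned}
\mathbb E\,e^{\lambda(\xi-\mathbb E\xi)}&\le\mathbb E\,e^{\lambda(\xi-\xi')}\le\mathbb E\cosh(2\lambda\xi)&&\text{(convexity, twice)}\\
&\le\cosh(2\lambda tw)\,e^{2\lambda^2t}&&(|\xi|\le|Y_i-K_i^j|)\\
&\le e^{4\lambda^2t}&&(t,w\le1).
\end{aligned}$$

Therefore $\mathbb E\exp(\lambda\max_j|S_j(f)|)\le2q\,e^{4k\lambda^2}$. For $\lambda\ge w$, Jensen's inequality gives

$$\log\mathbb E\,e^{H(f)}\le wB+\frac w\lambda\big(\log(2q)+4k\lambda^2\big).$$

If $k>0$, take $\lambda=w+\sqrt{\log(2q)/(4k)}$. If $k=0$, let $\lambda\to\infty$. In both cases,

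$$\log\mathbb E\,e^{H(f)}\le wB+4w\sqrt{k\log(2q)}+4kw^2.$$

Since $w\sqrt{k\log(2q)}\le1/40$, the last term is at most $w\sqrt{k\log(2q)}$. The total is at most $1/8$ by the choice of $w$. □

## 4.3 From Agreement to Miscoverage

Let $C(O,g)$ be the interval returned when the learner is $\mathcal A_g$. Let $I(O,g)$ indicate that three things happen: $C(O,g)$ has width below $2w$, $\max_i|Y_i|\le B$, and $x$ differs from every $X_i$. Note that $C(O,f)$ is the interval obtained with a perfect prior.

**Lemma 3** (Mistaken Identity). *Let $\pi=\mathbb E\,I(O,f)>0$. Averaged over $f$ and $T$, the miscoverage with the selecting learner (2) is at least $\frac\pi2e^{-1/(4\pi)}$.*

*Proof.* Suppose $I(O,g)=1$, and every dataset available to the wrapper selects $g$. Then the wrapper receives exactly the fits of $\mathcal A_g$, so it returns $C(O,g)$. Because $x$ is new, $u=f(x)$ is uniform on $\{\pm w\}$ given $(O,T)$. The interval therefore misses $u$ with conditional probability at least $1/2$.

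These events are disjoint for different $g$. Let

$$\bar H=\log\sum_gp(g)e^{H(g)}=\log\mathbb E\big(e^{H(f)}\mid O\big).$$

Then:

$$\begin{aligned}
\mathbb P(u\notin C(x))&\ge\frac12\,\mathbb E\sum_g I(O,g)\,p(g)\,e^{-H(g)-\bar H}&&\text{(Lemmas 1 and 2a)}\\
&=\frac12\,\mathbb E\left(I(O,f)\,e^{-H(f)-\bar H}\right)&&(p\text{ is the posterior of }f)\\
&\ge\frac\pi2\exp\left(-\frac{\mathbb E\,H(f)+\mathbb E\,\bar H}{\pi}\right)&&\text{(Jensen given }I=1\text{, and }H,\bar H\ge0).
\end{aligned}$$

By Jensen's inequality and Lemma 2b, both $\mathbb E\,H(f)$ and $\mathbb E\,\bar H$ are at most $1/8$. □

To prove Theorem 1, suppose its conclusion fails for every $\mu\in\mathcal F$. Then $C(O,f)$ has width below $2w$ with probability above $1/2$. We have $\mathbb P(\max_i|Y_i|>B)\le ne^{-(B-1)^2/2}=1/20$, and $x$ repeats a training feature with probability at most $n/N=1/20$. So $\pi\ge0.4$, and Lemma 3 gives average miscoverage at least $0.2e^{-5/8}>0.1$. Some fixed $f$ and $T$ thus violate the assumed coverage. □

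# 5 Optimal Widths

This section shows that Theorem 1 cannot be improved beyond constants, until the testing bound takes over. When nothing is withheld, $q$ is irrelevant and the constant can be found exactly.

**Theorem 2** (Optimal Shaving). *Fix $\alpha\in(0,1)$, and let $a=\operatorname{arccosh}(1/\alpha)$. As $n\to\infty$,*

$$W(n,0,1)=(2+o(1))\,\frac{a-\sqrt{1-\alpha^2}}{\sqrt{2\log n}}\;\sigma.$$

**Theorem 3** (Trials, Withholding, and Refits). *Fix $\alpha\in(0,0.1]$. There are positive constants $c_1,c_2,n_0,q_0$, depending only on $\alpha$, such that for all integers $n\ge n_0$, $q\ge q_0$ and $k\ge0$,*

$$c_1\le\frac{W(n,k,q)}{\sigma\big((\log n+k\log q)^{-1/2}+n^{-1/4}\big)}\le c_2.$$

In particular, suppose $q$ is a fixed positive power of $n$. Then reaching width $O(\sigma n^{-1/4})$ requires withholding on the order of $\sqrt n/\log n$ trials, and this many suffice.

The constant in Theorem 2 arises from the integral

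$$\int_{\mathbb R}(1-\alpha\cosh s)_+\,ds=2\big(a-\sqrt{1-\alpha^2}\big).\tag{3}$$

## 5.1 Shaving for Any Learner

Following Kaul and Gordon, we first predict the observed effect of a new trial. Let $r=\lceil\log^4n\rceil$, and take $n$ large enough that $2r\le\alpha(n+1)$. For each $(y,v)$, fit $\hat f$ to $D\cup\{(x,y,v)\}$. Score each of the $n+1$ trials by its absolute residual divided by the square root of its variance. If one trial's variance strictly exceeds all the others, give it score $+\infty$ instead.

Let $C(x,v)$ contain those $y$ for which the new score is at most the $r$-th largest training score. Define

$$\mathrm{miss}(u,v)=\mathbb P_\zeta\big(u+\sqrt v\,\zeta\notin C(x,v)\big),\qquad E(u)=\frac{n+1}{r}\inf_{v>0}\mathrm{miss}(u,v).$$

As in Zheng et al. [2026], draw $\xi$ uniformly from $(0,1)$ and threshold at it. Return the convex hull of $\{u:\alpha E(u)<\xi\}$.

**Lemma 4** (Randomized Shaving). *This $(0,1)$-wrapper is valid, and it attains the width in Theorem 2.*

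*Proof.* If the new trial reported $y=u+\sqrt v\,\zeta$, the $n+1$ scores would be exchangeable. At most $r$ of them can strictly exceed the $r$-th largest of the others. So, at the true $(u,v)$, we have $\mathbb E\,\mathrm{miss}(u,v)\le r/(n+1)$. The miscoverage is at most

$$\mathbb P\left(\xi\le\alpha\,\frac{n+1}{r}\,\mathrm{miss}(u,v)\right)\le\alpha.$$

Now take the perfect learner, with $\sigma=1$. Let $\hat z$ be the $r$-th largest $|\mathcal E_i|$. For $v>1$, the set $C(x,v)$ is empty. For $v\le1$, it is $\mu(x)\pm\hat z\sqrt v$. The infimum is attained at $v=1$, so

$$E(\mu(x)+d)=\frac{n+1}{r}\int_{|y|>\hat z}\phi(y)\,e^{-d^2/2}\cosh(d\cdot y)\,dy\;\ge\;\rho\,e^{-d^2/2}\cosh(d\hat z),$$

where $\rho=2\bar\Phi(\hat z)(n+1)/r$. The integral equals $\mathbb P_\zeta(|d+\zeta|>\hat z)$, which increases with $|d|$. So the returned set is already an interval. Averaged over $\xi$, its width is $\int(1-\alpha E(u))_+\,du$.

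The variable $2\bar\Phi(\hat z)$ is the $r$-th smallest of $n$ uniforms. Thus $\rho$ has mean one and variance at most $1/r$. Except with probability $\log^{-3}n$, we have $|\rho-1|\le\log^{-1/2}n$. On this event, $\hat z=(1+o(1))\sqrt{2\log n}$, and

$$\alpha E(\mu(x)+d)\ge(1-o(1))\,\alpha\cosh(d\hat z)\qquad\text{for }|d|\le2a/\hat z.$$

The right side exceeds one at $|d|=2a/\hat z$, so larger $|d|$ contribute nothing. By (3), the average width on this event is at most the claimed value.

Finally, $|d|\ge\hat z$ implies $\alpha E(\mu(x)+d)\ge\alpha(n+1)/(2r)\ge1$. So the width never exceeds $2\max_i|\mathcal E_i|$. By the Cauchy-Schwarz inequality, the exceptional event contributes $O(\sqrt{\log n}\cdot\log^{-3/2}n)$, which is negligible. □

## 5.2 Nothing More Can Be Shaved

For the matching lower bound, we build a learner which is wrong by $\pm d$ on a fraction of the features. It adjusts its fit on the other training trials so that the residuals still look normal.

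**Lemma 5** (Camouflage). *Every valid $(0,1)$-wrapper has worst-case expected width at least the value in Theorem 2.*

*Proof.* Take $\sigma=1$ and $z=\sqrt{2\log n}$. Let features be uniform on $\{1,\ldots,n^3\}$, and let all functions vanish elsewhere. Draw the values of a perfect prior $\mu$ independently and uniformly from $[0,L]$. With the perfect learner, the interval is a function of $(X,x,\mu,\mathcal E)$ and the wrapper's randomness. Let $\chi_L(d)$ be the probability that it omits $\mu(x)+d$. The worst-case expected width is at least

$$\int_0^{a/z}\big(2-\chi_L(d)-\chi_L(-d)\big)\,\mathrm{d}d.\tag{4}$$

Fix $d\in(0,a/z]$. Let $\pi=1/\cosh(dz)$, and let

$$\phi_d(y)=\tfrac12\big(\phi(y-d)+\phi(y+d)\big)=\phi(y)\,e^{-d^2/2}\cosh(d\cdot y).$$

Then $\pi\phi_d\le\phi$ on $[-z,z]$. Let $g$ be the probability density proportional to $(\phi-\pi\phi_d)_+$. The normalizing constant is at least $1-\pi$, so

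$$\tilde\phi:=\pi\phi_d+(1-\pi)g\le\max(\phi,\pi\phi_d).$$

The total variation distance between $\tilde\phi$ and $\phi$ is therefore at most $\int_{|y|>z}\phi_d\le2\bar\Phi(z-a/z)=o(1/n)$. Let $\Gamma$ be a map which transports $\phi$ to $g$.

Now draw a true effect function $f$ with the same distribution as $\mu$. Independently mark each feature value $x'$ with $\omega(x')$, which is $d$ or $-d$ with probability $\pi/2$ each, and zero otherwise. The learner returns $\hat\mu(x')=f(x')-\omega(x')$, with one exception. If $\omega(x')=0$ and exactly one input trial has features $x'$, with observed effect $y'$, then

$$\hat\mu(x')=y'-\Gamma(y'-f(x')).$$

For each $(f,\omega)$, this is a symmetric learner and the trials are iid.

Except with probability $O(1/n)$, the features $X_1,\ldots,X_n,x$ are distinct. Condition on such features. Three facts hold.

1. The residuals $R_i=Y_i-\hat\mu(X_i)$ are iid with density $\tilde\phi$, and are independent of $\omega(x)$.
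2. The variables $\hat\mu-f$, $R$ and $\omega(x)$ are determined by the marks and the noise, so they are jointly independent of $f$. Hence, as $L\to\infty$, the total variation distance between the laws of $(\hat\mu,R,\omega(x))$ and $(f,R,\omega(x))$ tends to zero.
3. If $\omega(x)\ne0$, no hypothetical trial at $x$ changes $\hat\mu$. The wrapper then acts as it would for the perfect learner, with $(\hat\mu,R)$ in place of $(\mu,\mathcal E)$. The true effect is $u=\hat\mu(x)+\omega(x)$.

Validity, averaged over $(f,\omega)$, now gives

$$\limsup_{L\to\infty}\ \frac\pi2\big(\chi_L(d)+\chi_L(-d)\big)\le\alpha+o(1),$$

where the $o(1)$ term vanishes as $n\to\infty$, uniformly in $d$. Apply Fatou's lemma to (4). The worst-case expected width is at least

$$\int_0^{a/z}\big(2-2(\alpha+o(1))\cosh(dz)\big)\,\mathrm{d}d=\frac{2\big(a-\sqrt{1-\alpha^2}\big)-o(1)}{z}.\qquad\square$$

Lemmas 4 and 5 together prove Theorem 2.

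## 5.3 What Withholding Buys

The following wrapper tests whether its refits agree. Its purpose is to show that Theorem 1 has the right dependence on $k$ and $q$. It is not intended for practical use.

Let $k\ge1$ and $\bar V=\max_iV_i$. Set

$$\delta=\frac\alpha5,\quad m=\left\lceil\frac1\delta\right\rceil,\quad J=q-m-1,\quad s=\sqrt{\log J},\quad \ell=\log\frac2\delta,$$

$$t=\min\left\{\frac kn,\frac1{s^2\sqrt n}\right\},\qquad \gamma=\frac{(\ell+1)\sqrt{\bar V}}{s\sqrt t}.$$

Take $n_0\ge m$. Take $q_0$ large enough that $s\ge1$ and $J\bar\Phi(s)\ge4/\delta$ for all $q\ge q_0$, which is possible because $J\bar\Phi(\sqrt{\log J})\to\infty$.

The wrapper computes the full fit $\hat f=\mathcal A(D)$, the $m$ fits which each drop one of the first $m$ trials, and $J$ fits which each withhold a fraction $t$ of every trial. If these are not all the same function, it returns $\mathbb R$. Otherwise, it returns $\hat f(x)\pm\sqrt{m\widehat S/(n\delta)}$, where

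$$\widehat S=2\left(\sum_i(Y_i-\hat f(X_i))^2-\sum_iV_i+\bar V\sqrt{2n/\delta}\right)_++4\gamma^2.$$

Let $\Delta_i=\hat f(X_i)-U_i$ be the training errors. Overfitting is measured by $\langle\mathcal E,\Delta\rangle$. The next lemma bounds it by examining the most extreme of the $J$ refits.

**Lemma 6** (Many Witnesses). *With probability at least $1-2\delta$, either the fits disagree or $\langle\mathcal E,\Delta\rangle\le\gamma\|\Delta\|$.*

*Proof.* Condition on $(X,U,V)$, and let $\epsilon_i=\mathcal E_i/\sqrt{V_i}$. The $j$-th perturbed dataset is a function of $\sqrt{1-t}\,\epsilon+\sqrt t\,Z^j$. It is independent of the standard normal vector $\sqrt t\,\epsilon-\sqrt{1-t}\,Z^j$.

Let $\theta$ be the unit vector in the direction of $(\sqrt{V_i}\Delta_i)_i$, or the first basis vector if $\Delta=0$. Define $\theta^j$ in the same way from the $j$-th perturbed fit. Put

$$g_j=\big\langle\theta^j,\ \sqrt t\,\epsilon-\sqrt{1-t}\,Z^j\big\rangle,\qquad b_j=-\langle\theta,Z^j\rangle.$$

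Each $g_j$ is standard normal. The $b_j$ are independent standard normals, since $\theta$ depends only on $\epsilon$.

Suppose the fits agree and $\langle\mathcal E,\Delta\rangle>\gamma\|\Delta\|$. Then $\theta^j=\theta$ and $\langle\theta,\epsilon\rangle>\gamma/\sqrt{\bar V}$. Since $ts^2\le1$, every $j$ with $b_j\ge s$ has

$$g_j=\sqrt t\,\langle\theta,\epsilon\rangle+\sqrt{1-t}\,b_j>\frac{\ell+1}s+(1-t)s\ge s+\frac\ell s.\tag{5}$$

Let $\nu=J\bar\Phi(s)$. By Chebyshev's inequality, at least $\nu/2$ indices have $b_j\ge s$, except with probability $4/\nu\le\delta$. Also, $\bar\Phi(s+\ell/s)\le e^{-\ell}\bar\Phi(s)$. By Markov's inequality, fewer than $\nu/2$ indices have $g_j>s+\ell/s$, except with probability $2e^{-\ell}=\delta$. These two counts are incompatible with (5). □

It remains to pass from the training errors to the new trial. The first half of the next proof is the tournament argument of Barber et al. [2021].

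**Lemma 7** (From Training to Test). *With probability at least $1-2\delta$, either the fits disagree or $(u-\hat f(x))^2\le m\|\Delta\|^2/(n\delta)$.*

*Proof.* Regard the new trial as trial $n+1$, with its own noise. For distinct $i,j\in\{1,\ldots,m,n+1\}$, fit the learner without trials $i$ and $j$. Let $\mathrm{err}(i,j)$ be the absolute error of this fit for the true effect of trial $i$.

At most one $i$ has $\mathrm{err}(i,j)>\mathrm{err}(j,i)$ for all $j\ne i$. By exchangeability, it is the new trial with probability at most $1/(m+1)\le\delta$. Otherwise, if the fits agree, then $|u-\hat f(x)|\le|\Delta_j|$ for some $j\le m$.

The coordinates of $\Delta$ are exchangeable. So $\sum_{j\le m}\Delta_j^2/\|\Delta\|^2$ has mean at most $m/n$, with the convention $0/0=0$. Markov's inequality completes the proof. □

To prove Theorem 3, we first check that this wrapper is valid. By Chebyshev's inequality, $\|\mathcal E\|^2\ge\sum_iV_i-\bar V\sqrt{2n/\delta}$, except with probability $\delta$. Suppose this holds, the fits agree, and the bound of Lemma 6 holds. Then

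$$\|\Delta\|^2=\sum_i(Y_i-\hat f(X_i))^2-\|\mathcal E\|^2+2\langle\mathcal E,\Delta\rangle\quad\text{and}\quad2\langle\mathcal E,\Delta\rangle\le\tfrac12\|\Delta\|^2+2\gamma^2,$$

so $\|\Delta\|^2\le\widehat S$. Together with Lemma 7, this shows the miscoverage is at most $5\delta=\alpha$.

For the perfect learner, the fits always agree, and $\mathbb E\,\widehat S\le2\sigma^2\sqrt{2n}\,(1+\delta^{-1/2})+4\gamma^2$. Moreover,

$$\frac{\gamma}{\sqrt n}=(\ell+1)\,\sigma\max\left\{\frac1{\sqrt{k\log J}},\frac1{n^{1/4}}\right\}.$$

By Jensen's inequality, the expected width is $O_\alpha\big(\sigma/\sqrt{k\log q}+\sigma n^{-1/4}\big)$. Use this wrapper when $k\log q\ge\log n$, and the wrapper of Lemma 4 otherwise. This gives the upper bound. The lower bound combines Proposition 1 with Theorem 1, applied to the learners $\mathcal A_\mu$ which always return $\mu$. □

# 6 Conclusion

In noise-free prediction, full conformal prediction removes the need to split the data, for any learner. When the target is a true effect observed through noise, it does not. Shaving can be improved until its width is of order $\sigma/\sqrt{\log n}$, and no other use of the same fits does asymptotically better. Leave-one-out refits change only the constant. Faster rates require withholding more, refitting much more often, or knowing something about the learner.

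The last option marks the scope of our results. They do not constrain methods which assume the prior was fixed independently of the trials and exploit the linearity of KRR. They show how much that assumption is worth, and how poorly it can be audited by refitting. This supports Kaul and Gordon's emphasis on the provenance of the prior.

Some questions remain. Theorem 2 is asymptotic, and we have not determined the best constants for reviews with a few hundred trials. The gain from $\log q$ in Theorem 3 uses partly withheld trials, and we have not shown that dropping whole trials achieves it. We have also not determined the optimal width for plans which adapt to the observed effects.
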